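# Sharp Residual Bounds for Truncated SVD, with Application to Column-Partitioned Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=B+C$, and let $U\Sigma V^T$ be the rank-$k$ truncated SVD of $B$. Zhang and Zha bounded its distance from the truncated SVD of $A$ by an expression that vanishes with the residuals $CV$ and $C^TU$ but grows with $\|A\|$. We show that $\|A\|$ can be removed, for residuals of any size, provided $\sigma_k(U^TAV)>\sigma_{k+1}(A)$. When $U^TCV=0$ this is their own hypothesis, and we find the exact worst-case spectral-norm error: it is the error of an explicit $2\times2$ matrix. Under the same separation condition we prove a bound for all unitarily invariant norms that is sharp to first order. When $CV=0$, as happens when the blocks of a column-partitioned matrix are truncated and merged, we obtain a bound that is attained in every unitarily invariant norm.

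## 1. Introduction

A low-rank approximation of a large matrix $A\in\mathcal R^{m\times n}$ must often be computed from a substitute $B$. A typical substitute for $A=[A_1,\dots,A_\ell]$ is obtained by compressing each block separately. The discarded part $C=A-B$ is then seldom small, and a useful error bound should involve only the part of $C$ that interacts with the dominant singular subspaces of $B$.

For $1\le k<\min(m,n)$, let $\mathrm{best}_k(A)$ be the sum of the $k$ leading terms of the singular value decomposition (SVD) of $A$. We write $\|\cdot\|$ for the spectral norm, and put

$$\mathrm{best}_k(B)=U\Sigma V^T,\qquad \Delta=\mathrm{best}_k(A)-\mathrm{best}_k(B),$$

with $\Sigma$ of order $k$. Zhang and Zha [10] proved that $\Delta=0$ exactly when $CV=0$, $C^TU=0$ and $\sigma_k(B)>\sigma_{k+1}(A)$. Their perturbation results for column-partitioned matrices rest on a quantitative version of this fact, which in our notation reads as follows.

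THEOREM 1.1 ([10, Theorem 3.1]). *If $\sigma_k(B)>\sigma_{k+1}(A)$, then*

$$\|\Delta\|\le\frac{\|A\|\,\big(\|\mathrm{best}_k(B)C^T\|+\|C^T\mathrm{best}_k(B)\|\big)}{\sigma_k^2(B)-\sigma_{k+1}^2(A)}+\|CV\|.\tag{1.1}$$

The right-hand side can exceed the error by a factor $(\sigma_1(B)/\sigma_k(B))^2$; see Example 2. In this paper we look for the best possible bound in terms of the residuals. Split them into

$$C_{11}=U^TCV,\qquad R=(I-UU^T)CV,\qquad S=(I-VV^T)C^TU,$$

and suppose that

$$\sigma_{k+1}(A)\le\alpha<\beta\le\sigma_k(U^TAV),\qquad\|R\|\le r,\qquad\|S\|\le s.\tag{1.2}$$

Our main result is $\|\Delta\|\le\|C_{11}\|+\Omega$, where $\Omega=\|\mathrm{best}_1(M)-\mathrm{diag}(\beta,0)\|$ and

$$M=M(\alpha,\beta,r,s)=\begin{bmatrix}\beta&s\\ r&d\end{bmatrix},\qquad d=\frac{\beta rs+\alpha\sqrt{(\beta^2-\alpha^2+r^2)(\beta^2-\alpha^2+s^2)}}{\beta^2-\alpha^2}.\tag{1.3}$$

For every $k$ and all values of the four parameters, equality holds for a pair $A,B$ with $C_{11}=0$.

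Other work on this problem falls into three groups. The first concerns singular subspaces. It includes Wedin's $\sin\Theta$ theorem [9], the separate left and right bounds of Cai and Zhang [3], which are optimal up to constant factors, and Nakatsukasa's residual bounds for approximate singular vectors [6]. The quantity $\sigma_k(U^TAV)$ and the separate treatment of $R$ and $S$ already appear in [3]. The direct passage from an angle to $\Delta$, however, costs the factor $\|A\|$ seen in (1.1).

The second group concerns linearization. Feppon and Lermusiaux [5] computed the derivative of the truncated SVD, and Breiding and Vannieuwenhoven [2] studied its condition number. Vu, Chunikhina and Raich [8] gave expansions, with a global remainder bound when $B$ has rank $k$. The first-order coefficients of our bounds can be read off from this derivative. The remainders of the expansions depend on the norm of all of $C$, so they do not vanish with the residuals.

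The third group bounds $\Delta$ when $C$ is small. For positive semi-definite $B$ and symmetric $C$ with $4\|C\|\le\sigma_k(B)-\sigma_{k+1}(B)$, Tran, Vishnoi and Vu [7] obtain a bound of order $\|C\|\sigma_k(B)/(\sigma_k(B)-\sigma_{k+1}(B))$, along with refinements and extensions to symmetric $B$. These bounds also retain a term in $\|C\|$. Ours neither restrict nor contain $\|C\|$, and Theorem 1.1 is the closest earlier result known to us.

Section 2 proves the inequality that replaces multiplication by $\|A\|$, and describes the matrix $M$. Section 3 contains the perturbation bounds, first for general splittings and then for column-partitioned matrices.

## 2. Residuals and Canonical Angles

NOTE. As in [10], writing $\mathrm{best}_k(G)$ presupposes $\sigma_k(G)>\sigma_{k+1}(G)$. We put $\sigma(G)=(\sigma_1(G),\dots,\sigma_k(G))$ and $\|G\|_{(p)}=\sigma_1(G)+\dots+\sigma_p(G)$. The symbol $|||\cdot|||$ denotes any unitarily invariant norm, with matrices of different sizes padded by zeros. For vectors, $|||(x,y)|||$ is the norm of the diagonal matrix carrying the entries of both $x$ and $y$. Weak majorization is denoted by $\prec_w$, and $t_+=\max(t,0)$.

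We use three classical facts [1].

* (Fan) If $\|G\|_{(p)}\le\|G'\|_{(p)}$ for all $p$, then $|||G|||\le|||G'|||$.
* (Mirsky) The vector with entries $|\sigma_j(G)-\sigma_j(G')|$ is weakly majorized by the singular values of $G-G'$.
* (Schur) The diagonal of a symmetric matrix is majorized by its eigenvalues.

Throughout this section we assume (1.2) and set $\rho=\alpha/\beta$ and $H=U^TAV=\Sigma+C_{11}$. Then

$$AV=UH+R,\qquad A^TU=VH^T+S,\qquad\sigma_k(A)\ge\sigma_k(H)\ge\beta.$$

Let $Y=\mathrm{best}_k(A)$ and $N=A-Y$. Let $P$ and $Q$ be the orthogonal projectors onto the column spaces of $Y$ and $Y^T$, so that $N=(I-P)A=A(I-Q)$ and $\|N\|\le\alpha$. Define

$$Z=(I-P)U,\qquad W=(I-Q)V,\qquad F=Y(I-VV^T),\qquad E=Y-UHV^T,$$

and put $z=\sigma(Z)$, $w=\sigma(W)$, $f=\sigma(F)$. Note that $\Delta=E+UC_{11}V^T$.

The $z_j$ and $w_j$ are the sines of the left and right canonical angles. They are therefore also the $k$ leading singular values of $P(I-UU^T)$ and $Q(I-VV^T)$, respectively. Since $F=YQ(I-VV^T)$,

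$$f_j\ge\sigma_k(A)\,w_j\ge\beta w_j.\tag{2.1}$$

Multiplying the two residual equations by $I-P$ and $I-Q$ gives

$$ZH=NW-(I-P)R,\qquad WH^T=N^TZ-(I-Q)S.\tag{2.2}$$

Also $EV=R-NW$ and $E(I-VV^T)=F$, so

$$E=(F-NWV^T)+RV^T=(F-ZHV^T)+PRV^T.\tag{2.3}$$

In each pair of parentheses the two terms have orthogonal column spaces and orthogonal row spaces. The nonzero singular values of the difference are thus those of the two terms taken together.

The first lemma is Wedin's argument [9], with the two sides kept apart as in [3]. Put

$$x=\frac{\sigma(S)+\rho\,\sigma(R)}{1-\rho^2},\qquad y=\frac{\sigma(R)+\rho\,\sigma(S)}{1-\rho^2}.\tag{2.4}$$

LEMMA 2.1. *We have $\beta w\le\sigma(WH^T)\prec_w x$ and $\beta z\le\sigma(ZH)\prec_w y$.*

*Proof.* The entrywise inequalities follow from $\sigma_k(H)\ge\beta$. With (2.2) they give

$$\|ZH\|_{(p)}\le\rho\|WH^T\|_{(p)}+\|R\|_{(p)},\qquad\|WH^T\|_{(p)}\le\rho\|ZH\|_{(p)}+\|S\|_{(p)}.$$

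Substitute each inequality into the other. □

This controls every term of (2.3) except $F$, for which the obvious estimate is $f_j\le\|A\|w_j$. To do better, define

$$g(t)=(\beta\sin t-r\cos t)_+,\qquad\mathcal T=\{t\in[0,\pi/2]:g(t)\le\alpha\},\qquad h(t)=\sqrt{\alpha^2-g(t)^2}\quad(t\in\mathcal T).$$

The function $g$ is nondecreasing on $[0,\pi/2]$. Hence $\mathcal T$ is an interval that contains $0$ but not $\pi/2$, and $h$ is nonincreasing with $h\le\alpha$.

LEMMA 2.2. *Let $q$ be a unit vector with $Pq=0$, and let $\|U^Tq\|=\sin t$ with $t\in[0,\pi/2]$. Then*

$$g(t)\le\alpha w_1,\qquad t\in\mathcal T,\qquad\|(I-VV^T)A^Tq\|\le h(t).$$

*Proof.* Since $U^TR=0$, we have $\|R^Tq\|\le r\cos t$. Therefore

$$\|V^TA^Tq\|=\|H^TU^Tq+R^Tq\|\ge g(t).$$

On the other hand $A^Tq=N^Tq$, so $\|A^Tq\|\le\alpha$ and $\|V^TA^Tq\|=\|W^TN^Tq\|\le\alpha w_1$. This proves the first two claims, and the third follows from the Pythagorean theorem. □

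The next lemma underlies all our bounds.

LEMMA 2.3. *For each $p\le k$ there are $t_1\ge\dots\ge t_p$ in $\mathcal T$ with $\sin t_j\le z_j$ such that*

$$\sum_{j=1}^p\big(f_j\cos t_j-h(t_j)\sin t_j\big)\le\|S\|_{(p)}.$$

*Proof.* By Lemma 2.2, no unit vector $q\in\mathrm{span}\,U$ satisfies $Pq=0$. Thus $P$ maps $\mathrm{span}\,U$ bijectively onto $\mathrm{span}\,Y$. Let $\mathcal X\subset\mathrm{span}\,Y$ be spanned by $p$ leading left singular vectors of $F$, and let $\mathcal U\subset\mathrm{span}\,U$ be its preimage. The SVD of the map $P:\mathcal U\to\mathcal X$ provides orthonormal bases $U_p=[u_1,\dots,u_p]$ of $\mathcal U$ and $\tilde U_p$ of $\mathcal X$ with

$$PU_p=\tilde U_pK,\qquad K=\mathrm{diag}(\cos t_1,\dots,\cos t_p),\qquad\pi/2>t_1\ge\dots\ge t_p\ge0.$$

Write $U_p=UO$, where $O$ has orthonormal columns. The $\sin t_j$ are the singular values of $(I-P)U_p=ZO$, so $\sin t_j\le z_j$. Now

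$$O^TS^T=U_p^TA(I-VV^T)=K\tilde U_p^TF+U_p^T(I-P)A(I-VV^T).\tag{2.5}$$

The trace norm of the left-hand side is at most $\|S\|_{(p)}$.

Consider the last term of (2.5). Its $j$th row vanishes if $t_j=0$. Otherwise $q_j=(I-P)u_j/\sin t_j$ is a unit vector with $Pq_j=0$ and $\|U^Tq_j\|\ge u_j^Tq_j=\sin t_j$. By Lemma 2.2 and the monotonicity of $g$ and $h$, we have $t_j\in\mathcal T$, and the $j$th row has norm at most $h(t_j)\sin t_j$. So this term has trace norm at most $\sum_jh(t_j)\sin t_j$.

Finally, $\tilde U_p^TF$ has singular values $f_1,\dots,f_p$. Write it as $GJ^T$, where $J$ has orthonormal columns and $G$ is positive semi-definite with these eigenvalues. The trace norm of $KGJ^T$ is at least

$$\mathrm{tr}(KG)=\sum_jG_{jj}\cos t_j\ge\sum_jf_j\cos t_j.$$

The last step follows from Schur's theorem by summation by parts, because $\cos t_j$ is nondecreasing in $j$. The triangle inequality in (2.5) completes the proof. □

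**The Extremal Matrix.** The entry $d$ in (1.3) is chosen to make $\sigma_2(M)=\alpha$, by analogy with the completion formulas of Davis, Kahan and Weinberger [4]. Put

$$D=\beta^2-\alpha^2,\quad a=\sqrt{D+r^2},\quad b=\sqrt{D+s^2},\quad\xi=\Big(a,\ \frac{\beta sa+\alpha rb}{D}\Big)^T,\quad\lambda=\sqrt{\alpha^2+\|\xi\|^2}\ge\beta,$$

and let $e(t)=(\cos t,\sin t)^T$.

LEMMA 2.4. *There are $\theta,\psi\in[0,\pi/2)$ with $\xi=\|\xi\|e(\psi)$ and*

$$M=\lambda\,e(\theta)e(\psi)^T+\alpha\,e(\theta+\tfrac\pi2)e(\psi+\tfrac\pi2)^T.\tag{2.6}$$

*They satisfy*

$$\beta\sin\theta-r\cos\theta=\alpha\sin\psi,\qquad\beta\sin\psi-s\cos\psi=\alpha\sin\theta,\qquad\beta\cos\theta+r\sin\theta=\lambda\cos\psi,\tag{2.7}$$

$$s=\lambda\cos\theta\sin\psi-\alpha\sin\theta\cos\psi,\qquad r=\lambda\sin\theta\cos\psi-\alpha\cos\theta\sin\psi.\tag{2.8}$$

*Proof.* We have $\beta s+rd=a\xi_2$ and

$$D^2(\xi_2^2-d^2)=(\beta sa+\alpha rb)^2-(\beta rs+\alpha ab)^2=D(\beta^2s^2-\alpha^2b^2)=D^2(s^2-\alpha^2).$$

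Hence $M^TM=\alpha^2I+\xi\xi^T$. The singular values of $M$ are $\lambda$ and $\alpha$, and the leading singular vectors point along $\xi$ and $M\xi$. Both of these have a positive first entry and a nonnegative second entry. Since $\det M=(\alpha^2rs+\alpha\beta ab)/D\ge0$, we get (2.6). The first entries of $M^Te(\theta+\frac\pi2)$, $Me(\psi+\frac\pi2)$ and $M^Te(\theta)$ give (2.7). The off-diagonal entries of (2.6) give (2.8). □

Thus $\Omega=\Omega(\alpha,\beta,r,s)$ is the norm of $E_0=\lambda e(\theta)e(\psi)^T-\mathrm{diag}(\beta,0)$. This matrix has squared Frobenius norm $\lambda^2+\beta^2-2\lambda\beta\cos\theta\cos\psi$ and determinant $-\lambda\beta\sin\theta\sin\psi$. Consequently

$$\Omega=\tfrac12\sqrt{\lambda^2+\beta^2-2\lambda\beta\cos(\theta+\psi)}+\tfrac12\sqrt{\lambda^2+\beta^2-2\lambda\beta\cos(\theta-\psi)}.$$

We also record that

$$\lambda^2\sin^2\psi=\xi_2^2+\alpha^2\sin^2\psi.\tag{2.9}$$

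## 3. Perturbation Analysis

We begin with the spectral norm.

THEOREM 3.1. *Let $A=B+C$ satisfy (1.2). Then*

$$\|\mathrm{best}_k(A)-\mathrm{best}_k(B)\|\le\|C_{11}\|+\Omega(\alpha,\beta,r,s).\tag{3.1}$$

*For all $m,n>k$, $0\le\alpha<\beta$ and $r,s\ge0$, there is a pair $A,B$ with $C_{11}=0$ for which (3.1) and the non-strict inequalities in (1.2) are equalities.*

*Proof.* For (3.1) it suffices to show $\|E\|\le\|E_0\|$. We compare $A$ with $M$ in three steps.

1\) *We show $z_1\le\sin\theta$ and $w_1\le\sin\psi$.* Write $z_1=\sin\theta'$ and $w_1=\sin\psi'$ with $\theta',\psi'\in[0,\pi/2]$. Lemma 2.2, applied to a leading left singular vector of $Z$, gives

$$\beta\sin\theta'-r\cos\theta'\le\alpha\sin\psi'.$$

(If $Z=0$ this is trivial.) Subtract the first equation of (2.7). When $\theta'>\theta$ the term $r(\cos\theta-\cos\theta')$ is nonnegative, so in all cases

$$\beta(\sin\theta'-\sin\theta)_+\le\alpha(\sin\psi'-\sin\psi)_+.$$

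The same argument for $A^T$, with the second equation of (2.7), gives

$$\beta(\sin\psi'-\sin\psi)_+\le\alpha(\sin\theta'-\sin\theta)_+.$$

As $\alpha<\beta$, both positive parts vanish.

2\) *We show $\|F\|\le\lambda\sin\psi$.* By (2.7), $g(\theta)=\alpha\sin\psi$. Hence $[0,\theta]\subset\mathcal T$ and $h(\theta)=\alpha\cos\psi$. Define

$$\Phi(t)=\lambda\sin\psi\cos t-h(t)\sin t,\qquad0\le t\le\theta.$$

By (2.8), $\Phi(\theta)=s$. We claim that $\Phi$ is nonincreasing. This is clear if $\alpha=0$. If $\alpha>0$, then $h$ is positive and continuously differentiable on $[0,\theta]$, and $h'=0$ where $g=0$. Where $g>0$ we have $g'=\beta\cos t+r\sin t=\sqrt{\beta^2+r^2-g^2}$, so

$$-h'=\frac{gg'}{h}=g\sqrt{\frac{\beta^2+r^2-g^2}{\alpha^2-g^2}}.$$

This expression increases with $g$. It is therefore at most its value at $t=\theta$, which by (2.7) is

$$\frac{\alpha\sin\psi\cdot\lambda\cos\psi}{\alpha\cos\psi}=\lambda\sin\psi.$$

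Thus $\Phi'=-(\lambda\sin\psi+h')\sin t-h\cos t\le0$, as claimed.

Lemma 2.3 with $p=1$, together with step 1, supplies $t_1\in[0,\theta]$ such that

$$f_1\cos t_1-h(t_1)\sin t_1\le s=\Phi(\theta)\le\Phi(t_1).$$

Since $\cos t_1>0$, it follows that $f_1\le\lambda\sin\psi$.

3\) *We bound $E$.* Let $u\in\mathcal R^m$ be a unit vector, and write $\|Pu\|=\cos\omega$ with $\omega\in[0,\pi/2]$. Steps 1 and 2 give

$$\|F^Tu\|\le\lambda\sin\psi\cos\omega,\qquad\|(NW)^Tu\|\le\alpha\sin\psi\sin\omega.$$

Every nonzero vector of $\mathrm{span}\,Y$ makes an angle at most $\theta$ with $\mathrm{span}\,U$. By the triangle inequality for angles, $u$ makes an angle at most $\chi(\omega)=\min(\omega+\theta,\pi/2)$ with $\mathrm{span}\,U$. Hence $\|R^Tu\|\le r\sin\chi(\omega)$. By (2.3),

$$\|E^Tu\|^2=\|(R-NW)^Tu\|^2+\|F^Tu\|^2\le\Gamma(\omega),$$

where

$$\Gamma(\omega)=\big(r\sin\chi(\omega)+\alpha\sin\psi\sin\omega\big)^2+\lambda^2\sin^2\psi\cos^2\omega.$$

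For $\omega\ge\pi/2-\theta$ we have $\sin\chi=1$ and $\sin\omega\ge\cos\theta$. On this range the derivative of $\Gamma$ with respect to $\sin\omega$ is

$$2\sin\psi\,\big[\alpha r-(\lambda^2-\alpha^2)\sin\psi\sin\omega\big]\le2\sin\psi\,\big[\alpha r-(\lambda^2-\alpha^2)\sin\psi\cos\theta\big]=-2\lambda s\sin\psi\le0,$$

where the equality uses (2.8). So $\Gamma$ attains its maximum at some $\omega\le\pi/2-\theta$.

By (2.6), the columns of $E_0$ are $(0,r)^T+\alpha\sin\psi\,e(\theta+\frac\pi2)$ and $\lambda\sin\psi\,e(\theta)$. For $\omega\le\pi/2-\theta$ we therefore have

$$\Gamma(\omega)=\|E_0^Te(\theta+\omega)\|^2\le\Omega^2.$$

This proves (3.1).

For the equality statement, take $A=\mathrm{diag}(\beta I_{k-1},M)$ and $B=\beta I_k$, both padded with zeros to size $m\times n$. Then $H=\beta I_k$, $C_{11}=0$, $\|R\|=r$, $\|S\|=s$ and $\sigma_{k+1}(A)=\alpha$. The matrix $\Delta$ is $E_0$ padded with zeros. □

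REMARK. If $C_{11}=0$, then $U^TAV=\Sigma$, and the separation required in (1.2) is the hypothesis of Theorem 1.1. In general one may take $\beta=\sigma_k(B)-\|C_{11}\|$ whenever this exceeds $\sigma_{k+1}(A)$.

REMARK. For a prescribed value $\|C_{11}\|=c\in(0,\beta)$ we do not determine the exact worst case, but (3.1) is within a factor 2 of it. Indeed, change the $k$th diagonal entry of the extremal $B$ to $\beta\mp c$. The error becomes $E_0\pm\mathrm{diag}(c,0)$, and for one of the signs its norm is at least $\max(c,\Omega)$.

The following consequence is easier to use.

COROLLARY 3.2. *Under (1.2),*

$$\|\Delta\|\le\|C_{11}\|+\frac{\max(r,s)+\rho\min(r,s)}{1-\rho^2}+\frac{2rs}{\beta-\alpha}.$$

*Moreover, if $C_{11}=0$ and $\alpha,\beta,r,s$ are chosen with equality in (1.2), then $\Omega$ does not exceed the right-hand side of (1.1).*

*Proof.* Transposing $M$ shows that $\Omega$ is symmetric in $r$ and $s$. In estimating it we may thus assume $r\le s$. Put $x_0=(s+\rho r)/(1-\rho^2)\le s/(1-\rho)$. Lemma 2.1 and (2.3), applied to $M$, show that $\beta\sin\theta$ and $\beta\sin\psi$ are at most $x_0$, and that

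$$\Omega\le\max(\lambda\sin\psi,\beta\sin\theta)+r\sin\theta,\qquad\Omega\le\lambda\sin\psi+r.$$

From $a\le\sqrt D+r$ and $b\le\sqrt D+s$ we get $\xi_2\le\sqrt{1-\rho^2}\,x_0+rs/(\beta-\alpha)$. Also $\alpha\sin\psi\le\rho x_0$. By (2.9) and the triangle inequality in the plane,

$$\lambda\sin\psi\le x_0+\frac{rs}{\beta-\alpha}.$$

Since $r\sin\theta\le rs/(\beta-\alpha)$, the first assertion follows.

Next, $a\le b$ gives $\xi_2\le bx_0/\beta$, so (2.9) yields $\lambda\sin\psi\le\sqrt{\beta^2+s^2}\,x_0/\beta$. For either ordering of $r$ and $s$ we conclude that

$$\Omega\le\sqrt{\beta^2+\max(r,s)^2}\;\frac{\beta(r+s)}{D}+\min(r,s).$$

Under the assumptions of the second assertion, the square root is at most $\max(\|AV\|,\|A^TU\|)\le\|A\|$. Furthermore $\beta r\le\|\mathrm{best}_k(B)C^T\|$, $\beta s\le\|C^T\mathrm{best}_k(B)\|$ and $r=\|CV\|$. □

EXAMPLE 1. The separation in (1.2) must be strict, and $\sigma_k(B)$ cannot replace $\sigma_k(U^TAV)$ there. Let $k=1$, $A=\mathrm{diag}(\alpha,t)$ and $B=\mathrm{diag}(\beta,0)$, with $0\le\alpha<\beta<t$. Then

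$$\sigma_1(U^TAV)=\sigma_2(A)=\alpha<\sigma_1(B).$$

The residuals $CV$ and $C^TU$ do not depend on $t$, but $\|\Delta\|=t$. Under the hypothesis of Theorem 1.1 alone, some further quantity such as $\|A\|$ is therefore unavoidable.

We turn to general unitarily invariant norms.

THEOREM 3.3. *Assume (1.2), let $\epsilon=\min(\|R\|,\|S\|)$, and define $x,y$ by (2.4). Then*

$$|||\Delta|||\le|||C_{11}|||+\Big(1+\frac{2\epsilon}{\beta-\alpha}\Big)\,|||(x,y)|||.\tag{3.2}$$

*Proof.* After transposing and scaling, we may assume $\epsilon=\|R\|=r$ and $\beta=1$, so that $\alpha=\rho$. Put $\delta=1-\rho^2$. Fix $p\le k$ and take the angles of Lemma 2.3. Write $c_j=\cos t_j$, $h_j=h(t_j)$ and $X_p=x_1+\dots+x_p$.

Let $\nu_j=|\sigma_j(ZH)-\sigma_j(NW)|$. By (2.2) and Mirsky's theorem, $\nu_1+\dots+\nu_p\le\|R\|_{(p)}$. Moreover

$$\sin t_j\le z_j\le\sigma_j(ZH)\le\rho w_j+\nu_j.$$

Since $h_j\le\rho$, Lemma 2.3 gives

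$$\sum_{j=1}^p(f_jc_j-\rho w_jh_j)\le\|S\|_{(p)}+\rho\|R\|_{(p)}=\delta X_p.\tag{3.3}$$

Next, $1-g(t)^2\le(\cos t+\epsilon)^2$ on $\mathcal T$. If $g(t)>0$, this follows from $g(t)^2+(\cos t+\epsilon\sin t)^2=1+\epsilon^2$. If $g(t)=0$, then $\sin t\le\epsilon$, and it follows from $\cos t+\sin t\ge1$. By the Cauchy–Schwarz inequality and $\rho^2+\delta=1$,

$$\rho h_j+\delta\le\sqrt{h_j^2+\delta}=\sqrt{1-g(t_j)^2}\le c_j+\epsilon.$$

Let $\gamma=c_1>0$ be the smallest of the $c_j$. Then $\gamma+\epsilon-\delta\ge0$. Using $f_j\ge w_j$ from (2.1), we find

$$f_jc_j-\rho w_jh_j=(f_j-w_j)c_j+w_j(c_j-\rho h_j)\ge\gamma f_j-(\gamma+\epsilon-\delta)w_j.$$

The left-hand side is also at least $\gamma f_j-\rho^2w_j$. Insert each of these two estimates in (3.3), and use $w_1+\dots+w_p\le X_p$ from Lemma 2.1. The result is

$$\sum_{j=1}^pf_j\le\min\Big(1+\frac\epsilon\gamma,\ \frac1\gamma\Big)X_p.$$

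We claim that the minimum is at most $\kappa=1+\epsilon/(1-\rho)$. This is clear if $\gamma\ge1-\rho$. Otherwise $t_1\in\mathcal T$ gives

$$\rho+\epsilon\gamma\ge\sin t_1\ge1-\gamma^2\ge1-\gamma(1-\rho),$$

which rearranges to $1/\gamma\le\kappa$. As $p$ was arbitrary, $f\prec_w\kappa x$.

Lemma 2.1 and Fan's theorem now give $|||F-ZHV^T|||\le\kappa\,|||(x,y)|||$. Finally $PR=P(I-UU^T)R$, so $\sigma(PR)\le\epsilon z\prec_w\epsilon y$. By (2.3), $|||E|||\le(\kappa+\epsilon)\,|||(x,y)|||$, and (3.2) follows. □

REMARK. The bound (3.2) is sharp to first order in every norm and for every pattern of residual singular values. Take nonincreasing nonnegative sequences $(r_j)$ and $(s_j)$, not both zero, and let

$$A=\bigoplus_{j=1}^kM(\alpha,\beta,\tau r_j,\tau s_j),\qquad B=\bigoplus_{j=1}^k\mathrm{diag}(\beta,0).$$

Then $C_{11}=0$, and $x,y$ are proportional to $\tau$. In the $j$th block $\theta,\psi=O(\tau)$ by Lemma 2.1. Hence (2.7) gives $\beta\psi=x_j+O(\tau^2)$, $\beta\theta=y_j+O(\tau^2)$ and $\lambda=\beta+O(\tau^2)$. The singular values of $\Delta$ are thus $(x,y)+O(\tau^2)$, and the ratio of the two sides of (3.2) tends to 1 as $\tau\to0$.

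The residuals also bound the error from below.

LEMMA 3.4. *For every splitting $A=B+C$,*

$$\max\big(|||CV|||,\,|||C^TU|||\big)\le\Big(1+\frac{\sigma_{k+1}(A)}{\sigma_k(B)}\Big)|||\Delta|||.$$

*Proof.* With $N$ and $Q$ defined as before, $CV=\Delta V+N(I-Q)V$ and $(I-Q)V=-(I-Q)\Delta^TU\Sigma^{-1}$. This bounds $CV$. Transposition gives the bound on $C^TU$. □

**Column-Partitioned Matrices.** The column splittings in [10, Corollaries 3.4–3.6] satisfy $BC^T=0$, and hence $CV=0$. In this case we can give a bound that is attained in every norm.

THEOREM 3.5. *Let $A=B+C$ with $CV=0$ and $\alpha=\sigma_{k+1}(A)<\beta=\sigma_k(B)$. Put $\rho=\alpha/\beta$, $\mu=\alpha/\sigma_k(A)$ and $\eta=\|C^T\mathrm{best}_k(B)\|$. Then*

$$\|\Delta\|\le\eta\left(\frac1{\beta^2-\alpha^2}+\frac{\alpha^2}{(\beta^2-\alpha^2)^2+\eta^2}\right)^{1/2}\le\frac{\beta\,\eta}{\beta^2-\alpha^2},\tag{3.4}$$

$$|||\Delta|||\le\frac{|||\big(\sigma(C^TU),\ \mu\,\sigma(C^TU)\big)|||}{\sqrt{(1-\rho^2)(1-\mu^2)}},\tag{3.5}$$

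*and*

$$\frac{|||C^TU|||}{1+\rho}\le|||\Delta|||\le\frac{|||C^TU|||}{1-\rho}.\tag{3.6}$$

*For every $k$, $0\le\alpha<\beta$ and $\eta\ge0$, there are matrices $A=[A_1,A_2]$ and $B=[A_1,0]$ of order $2k$ that give equality in the first inequality of (3.4), and in (3.5) for all unitarily invariant norms at once.*

*Proof.* Here $C_{11}=0$, $R=0$, $H=\Sigma$ and $S=C^TU$. Also $\eta=\|S\Sigma\|\ge\beta\|S\|$. Apply Theorem 3.1 with $r=0$ and $s=\eta/\beta$, for which $\xi=(\sqrt D,\eta/\sqrt D)^T$. The columns of $E_0$ are now orthogonal, with lengths $\alpha\sin\psi$ and $\lambda\sin\psi$. So $\Omega=\lambda\sin\psi$, and (2.9) gives (3.4).

For (3.5), scale so that $\beta=1$ and use (3.3) with $r=\epsilon=0$. Now $c_j^2=h_j^2+\delta$, and the Cauchy–Schwarz inequality gives

$$c_j\ge\mu h_j+\sqrt{\delta(1-\mu^2)}.$$

By (2.1), $\rho w_j\le\mu f_j$. Therefore (3.3) implies

$$\sqrt{\delta(1-\mu^2)}\,\sum_{j=1}^pf_j\le\|S\|_{(p)},\qquad p=1,\dots,k.$$

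By (2.3), the nonzero singular values of $\Delta$ are those of $F$ and $NW$ together, and $\sigma_j(NW)\le\rho w_j\le\mu f_j$. Fan's theorem gives (3.5).

Since $\mu\le\rho$, we have $(1+\mu)/\sqrt{(1-\rho^2)(1-\mu^2)}\le1/(1-\rho)$. So (3.5) implies the upper bound in (3.6). The lower bound is Lemma 3.4.

For equality, let $A$ be the direct sum of $k$ copies of $M(\alpha,\beta,0,s)$ with $s=\eta/\beta$. Let $B$ keep the first column of each copy and be zero elsewhere. A column permutation brings this pair to the stated form. Then $\sigma_k(A)=\lambda$, and all $k$ singular values of $C^TU$ equal $s$. The singular values of $\Delta$ are $\lambda\sin\psi$ and $\mu\lambda\sin\psi$, each $k$ times, where

$$\lambda\sin\psi=\frac{\lambda\,\xi_2}{\sqrt{\lambda^2-\alpha^2}}=\frac{s}{\sqrt{(1-\rho^2)(1-\mu^2)}}.$$

This is equality in both bounds. □

Even the weaker inequality in (3.4) replaces the factor $\|A\|$ in [10, Corollaries 3.3–3.6] by $\sigma_k(B)$. The same bounds hold after any number of truncations and merges.

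COROLLARY 3.6. *Let $B$ be obtained from $A$ in finitely many steps. Each step selects a set of columns and replaces the current submatrix on that set by a truncated SVD of any rank, or by zero. Suppose that each selected set contains, or is disjoint from, each set selected earlier. If $\sigma_k(B)>\sigma_{k+1}(A)$, then (3.4)–(3.6) hold with $C=A-B$.*

*Proof.* We maintain a partition of the column indices such that $B_J(A_J-B_J)^T=0$ for each part $J$, where $B$ denotes the current matrix. Initially $B=A$ and the parts are singletons. A selected set $J$ is a union of parts. Merge them; the identity for $J$ follows by summation. The step replaces $B_J$ by $B_J'=\Pi B_J$, where $\Pi$ is an orthogonal projector and $B_J'(B_J-B_J')^T=0$. Hence

$$B_J'(A_J-B_J')^T=\Pi B_J(A_J-B_J)^T+B_J'(B_J-B_J')^T=0.$$

Summing over the final partition gives $BC^T=0$, so Theorem 3.5 applies. □

In particular, the corollary covers $B=[\mathrm{best}_{k_1}(A_1),\dots,\mathrm{best}_{k_\ell}(A_\ell)]$, as well as the incremental scheme that appends one block at a time and truncates.

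EXAMPLE 2. Let $k=2$, $L\ge1$, $s>0$, and

$$A=\begin{bmatrix}L&0&s\\0&1&0\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}L&0&0\\0&1&0\\0&0&0\end{bmatrix}.$$

Then $\alpha=0$, $\beta=1$ and $\|\Delta\|=s$. The bounds (3.1) and (3.5) both equal $s$. The right-hand side of (1.1) is $sL\sqrt{L^2+s^2}$, which exceeds the error by more than the factor $L^2=(\sigma_1(B)/\sigma_k(B))^2$.
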